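# Using d-connecting paths to order the strength of dependence when the errors are not Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Richardson showed that in a singly connected Gaussian DAG the position of the conditioning vertices relative to a path orders the strength of dependence between its endpoints. They asked whether this extends to other distributions and graphs. We answer the question for linear models with independent log-concave errors. All of their comparisons that involve a collider hold for conditional mutual information. Their comparison at a non-collider on the path can fail for information, in each of its three orientations. Their whole ordering holds for the expected conditional covariance of monotone functions. The results for information come from a rule that is valid in any DAG: conditioning on a further vertex $z$ cannot reduce the information between $A$ and $C$ if the dependences among $A$, $C$ and $z$ have signs whose product is negative. We give a necessary and sufficient graphical condition for such a sign to be determined by the signs of the edges.

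## 1 Introduction

The d-separation criterion says when dependence is absent, whatever the distribution. In sensitivity analysis and constraint based search one also wants to know which of two conditioning sets leaves more dependence. Following Greenland [11], Chaudhuri and Richardson [3] showed that in singly connected Gaussian DAGs this can often be read from the graph. They also noted that their ordering can fail for discrete variables [5] and in multiply connected graphs.

Later work has enlarged the class of graphs [2], [6], [18], but it rests on covariance algebra. As Chaudhuri [2] observes, outside the Gaussian family such inequalities do not translate to mutual information. Results for other distributions concern particular small graphs with binary variables [17], or the sign of an association and not its strength [23], [25].

In this paper the equations are linear and the errors have arbitrary log-concave densities. Examples are the uniform, exponential, Laplace and logistic laws, and the law may differ from vertex to vertex. Conditional means are then non-linear, and information has in general no closed form. We prove the following.

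- In any DAG with signed edges, the sign of conditional dependence is governed by an exact graphical criterion (Theorem 1).
- In any DAG, three such signs with a negative product imply that conditioning increases information (Theorem 2).
- In a singly connected DAG the product is negative exactly in the collider cases of [3], including those called anomalous there. These comparisons therefore hold for information, and the full ordering holds for covariances (Theorem 3).
- For information, the restriction cannot be dropped (Theorem 4).

Two lemmas carry the argument. The first says that if a Gaussian partial correlation is non-negative for all error variances, then the corresponding conditional density is totally positive for all log-concave errors. Efron [7] treated conditioning on a single sum; see also [21]. The theory of Karlin and Rinott [13] needs a joint density that is totally positive in every pair. This already fails for $A\to X\leftarrow C$, however the signs of the variables are chosen. An analogue of the lemma for convex network optimisation is due to Granot and Veinott [9].

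The second lemma is a distribution-free information inequality. Matsuda [16] linked a negative product of signs, or frustration, to an increase of information on conditioning. For Gaussian triples the link follows by direct calculation [24]. To our knowledge the general inequality is new.

Section 2 fixes notation and Section 3 states the two lemmas, with two counterexamples. Section 4 attaches signs to d-connecting walks, and Section 5 orders conditioning sets. The theorems are proved in Section 6. Section 7 gives multiply connected examples and Section 8 a short discussion. The proofs for Section 3 are in the Appendix.

## 2 Some initial definitions

Let $G=(V,E)$ be a DAG with $n$ vertices. The sets $an(\cdot)$ and $de(\cdot)$ of ancestors and descendants include their arguments. A walk, which may repeat vertices, is *d-connecting* given $Z$ if each occurrence of a non-collider lies outside $Z$ and each occurrence of a collider lies in $an(Z)$. Throughout, $A\ne C$, conditioning sets exclude $A$ and $C$, and $Zz$ stands for $Z\cup\{z\}$.

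A *log-concave model* on $G$ is a system

$$v=\sum_{w\in pa(v)}b_{vw}\,w+\epsilon_v,\qquad v\in V, \tag{1}$$

with $b_{vw}\neq0$ and with independent errors that have log-concave densities $f_v$. Gaussian models are a special case. In a *signed DAG* each edge carries a sign, and $b_{vw}$ is required to have that sign.

Let $B$ be the matrix with $B_{vv}=1$, $B_{vw}=-b_{vw}$ for $w\in pa(v)$, and zeros elsewhere. The joint density is $\prod_v f_v((Bx)_v)$. We take each $f_v$ to be positive and continuous on an open interval and zero outside it. Marginal densities are always obtained by integrating this product. They are finite everywhere, because the $f_v$ have exponentially bounded tails. They are also log-concave [19], so all moments and entropies are finite.

We use three measures of strength.

1. The conditional mutual information $I(A;C\mid Z)$, called the information proper in [3].
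2. For fixed non-decreasing $g_1,g_2$ with $g_1(A)$ and $g_2(C)$ square integrable, the expected conditional covariance
$$\kappa_Z=E\,\mathrm{Cov}\big(g_1(A),g_2(C)\mid Z\big).$$
3. The correlation $\rho_{AC|Z}$ between $A-E[A\mid Z]$ and $C-E[C\mid Z]$.

In a Gaussian model $\rho_{AC|Z}$ is the usual partial correlation, and $I(A;C\mid Z)=-\frac12\log(1-\rho^2_{AC|Z})$.

A bivariate density or mass function $p$ *has sign* $s\in\{+1,-1\}$ if

$$s\,\big[p(a,c)\,p(a',c')-p(a,c')\,p(a',c)\big]\ge0\qquad\text{whenever } a<a',\ c<c'. \tag{2}$$

For $s=+1$ this is total positivity of order two. We say that $A$ and $C$ *have sign $s$ given $Z$* if the density $p(a,c,\zeta)$ of $(A,C,Z)$ satisfies (2) for every $\zeta$.

We use two standard consequences of (2), for non-decreasing $g,g_1,g_2$ [14]:

- **(F1)** $s\,E[g(C)\mid A=a]$ is non-decreasing in $a$, and likewise with $A$ and $C$ exchanged.
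- **(F2)** $s\,\mathrm{Cov}(g_1(A),g_2(C))\ge0$.

## 3 Key lemmas and canonical examples

The first lemma reduces questions of sign to the Gaussian case.

**Lemma 3.1.** *Fix a DAG and its coefficients. Suppose that $s\rho_{AC|Z}\ge0$ for Gaussian errors, whatever their variances. Then $A$ and $C$ have sign $s$ given $Z$ for all log-concave errors.*

The proof uses only that $B$ is invertible. The lemma therefore applies to any linearly independent linear forms in independent log-concave variables.

The second lemma turns signs into a comparison of strength.

**Lemma 3.2.** *Let $U_1,U_2,U_3$ be real random variables that have a joint density or take finitely many values. Suppose that their three bivariate margins have signs with product $-1$. Then*

$$I(U_1;U_2)+I(U_1;U_3)\le I\big(U_1;(U_2,U_3)\big).$$

*In particular, $I(U_1;U_2)\le I(U_1;U_2\mid U_3)$ when $I(U_1;U_3)$ is finite.*

Two examples mark the limits of the theory. In both, all coefficients equal $1$.

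**Lemma 3.3.** *Consider the graph $A\leftarrow X\to C$, $X\to D'\to D$. Let $\epsilon_X$ be exponential with variance $1$ and let the other errors be Gaussian. Their variances can be chosen so that*

$$I(A;C\mid D')>I(A;C\mid D).$$

*With the same variances and $\epsilon_X$ Gaussian, the strict inequality is reversed.*

So measuring a common cause more accurately can leave more information between its effects.

**Lemma 3.4.** *In the graph $A\to D'\leftarrow C$, $D'\to D$ there are independent errors, not all log-concave, for which $I(A;C\mid D')<I(A;C\mid D)$.*

So linearity alone does not make dependence decay with distance from a collider.

## 4 Signs associated with d-connecting walks

Let $G$ be a signed DAG. Form a bipartite graph with a *variable node* $w$ for each $w\in V\setminus Z$ and an *equation node* $[v]$ for each $v\in V$. Join $w$ to $[v]$ when $B_{vw}\ne0$. A *route* between $A$ and $C$ is a path

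$$A=w_0,\ [v_1],\ w_1,\ \dots,\ [v_\ell],\ w_\ell=C$$

in this graph. It is *active* given $Z$ if the variable nodes off the route can be matched to distinct adjacent equation nodes off the route.

In $G$, step $j$ of a route reads $w_{j-1}\to w_j$, or $w_{j-1}\leftarrow w_j$, or $w_{j-1}\to v_j\leftarrow w_j$. A route thus defines a walk. The *sign* of a walk is the product of its edge signs, multiplied by $-1$ for each occurrence of a collider. For a route this is the sign of

$$\prod_{j=1}^{\ell}\big(-B_{v_jw_{j-1}}B_{v_jw_j}\big). \tag{3}$$

**Lemma 4.1.** *An active route is a d-connecting walk that repeats no edge.*

*Proof.* Traversing an edge $w\to v$ uses the link between $w$ and $[v]$, so no edge is repeated. Step $j$ has an arrowhead at $w_j$ only if $v_j=w_j$, and step $j+1$ only if $v_{j+1}=w_j$. Hence the interior $w_j$ are non-colliders, and they lie outside $Z$.

Suppose that a collider $v=v_j$ has $de(v)\cap Z=\emptyset$. A variable node indexed by $de(v)$ is adjacent only to equation nodes indexed by $de(v)$. Let $r$ of these variable nodes lie on the route. By the matching, at most $r$ of these equation nodes lie on it.

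Assign to each of the $r$ variable nodes its neighbour on the route in the direction of $[v]$. The two neighbours of $[v]$ are parents of $v$, so they are not among the $r$. We obtain $r$ distinct equation nodes indexed by $de(v)$, all different from $[v]$. Together with $[v]$ they number $r+1$, a contradiction. □

**Lemma 4.2.** *Some Gaussian model on $G$ has $s\rho_{AC|Z}>0$ if and only if some active route between $A$ and $C$ has sign $s$.*

*Proof.* Let $B_0$ consist of the $k=n-|Z|$ columns of $B$ indexed by $V\setminus Z$. Let $\Lambda$ be diagonal with the inverse error variances $\lambda_v$ as entries, and write $\lambda^J=\prod_{v\in J}\lambda_v$. The conditional covariance matrix given $Z$ is $(B_0^T\Lambda B_0)^{-1}$. By the Cauchy–Binet formula,

$$\mathrm{adj}(B_0^T\Lambda B_0)=\sum_{|J|=k-1}\lambda^J\,x^J(x^J)^T, \tag{4}$$

where $x^J$ is the vector of signed maximal minors of the rows $J$ of $B_0$. This vector is zero if the rows are dependent, and otherwise it spans their kernel.

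Suppose that $s\rho_{AC|Z}>0$. Then $x=x^J$ satisfies $s\,x_Ax_C>0$ for some $J$. Let $W$ be the support of $x$. For $v\in J$ we have $\sum_wB_{vw}x_w=0$. Hence row $v$ is a linear combination of vectors of two kinds:

(i) $e_w$, where $w\notin W$ and $B_{vw}\ne0$;

(ii) $e_w/x_w-e_{w'}/x_{w'}$, where $B_{vw}x_w>0>B_{vw'}x_{w'}$.

The exterior product of the rows is non-zero. Expanding it, we can choose one such vector for each row so that the $k-1$ chosen vectors are independent. At most $k-|W|$ are of kind (i). Those of kind (ii), viewed as edges $ww'$, form a forest on $W$, so there are at most $|W|-1$ of them. Both bounds must be attained. Thus every $w\notin W$ is chosen by one row, and the forest is a spanning tree of $W$.

The tree path from $A$ to $C$, with the rows that supplied its edges, is a route. Match each vertex of $W$ off this path to the row that supplied its first edge towards the path. Match each $w\notin W$ to the row that chose it. This shows that the route is active. By (ii), each factor $-B_{vw}B_{vw'}$ in (3) has the sign of $x_wx_{w'}$. So the route has the sign of $x_Ax_C$, which is $s$.

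Conversely, take an active route of sign $s$ and its matching. For $\eta>0$ let $B(\eta)$ have the sign pattern of $B$. Give modulus $1$ to the entries used by the route or the matching, and modulus $\eta$ to the other non-zero entries. Dividing each row by its diagonal entry shows that $B(\eta)^TB(\eta)$ is the precision matrix of a Gaussian model on $G$.

At $\eta=0$ exactly $k-1$ rows of $B_0(\eta)$ are non-zero. Their kernel is spanned by a vector $x$ supported on the route, and $s\,x_Ax_C>0$ by (3). By (4), the $(A,C)$ entry of the adjugate of $B_0(\eta)^TB_0(\eta)$ has sign $s$ at $\eta=0$. It keeps this sign for small $\eta>0$. □

## 5 An ordering on conditioning sets in singly connected DAGs

In this section the skeleton of $G$ is a tree. Write ${}_u\pi_v$ for the path between $u$ and $v$, and $s(u,v)$ for its sign. For $z\notin\{A,C\}$ let $x_z$ be the vertex common to ${}_A\pi_C$, ${}_A\pi_z$ and ${}_C\pi_z$.

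Following [3], we say that $z$ is of *collider type* if $x_z$ is a collider on at least one of these three paths, and of *non-collider type* otherwise. A set $S$ splits accordingly into $S_c$ and $S_{nc}$.

**Lemma 5.1.** *The vertex $z$ is of collider type if and only if $s(A,C)\,s(A,z)\,s(C,z)=-1$.*

*Proof.* Each edge in the union of the three paths lies on exactly two of them. A vertex other than $x_z$ is a collider on none of them or on exactly two. If $j\le3$ edges of the union point into $x_z$, then $x_z$ is a collider on $\binom j2$ of the paths. This number is $0$, $1$ or $3$, so it is odd exactly when it is non-zero. □

For conditioning sets $S$ and $T$ put $R=S_{nc}\cup T_c$. We write $S\preceq T$ if

$$\{A,C\}\text{ is d-separated from }(S\cup T)\setminus R\text{ given }R. \tag{5}$$

This can be checked with a single d-separation query.

**Lemma 5.2.** *If $S\prec T$ in the ordering of [3], then $S\preceq T$.*

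*Proof.* That ordering admits only vertices $z$ for which the path from $x_z$ to $z$ has no collider. It divides the collider type into the class c–c, where $x_z$ is a collider on ${}_A\pi_z$ or ${}_C\pi_z$, and the remaining class c–nc. Its conditions on nearest vertices imply two facts:

- every $z\in T_{nc}$ has a vertex $r\in S_{nc}$ on the path from $x_z$ to $z$;
- every $z\in S_c$ has a vertex $r\in T_c$ of its own class on that path.

Let $z\in(S\cup T)\setminus R$. One of these facts applies and gives $r\in R$, so $r\neq z$. If $r\ne x_z$, then $r$ is a non-collider on both ${}_A\pi_z$ and ${}_C\pi_z$. If $r=x_z$, then $r$ lies on ${}_A\pi_C$ and cannot be of class c–c. Then $z$ is not of that class either, and again $r$ is a non-collider on both paths. In each case $R$ blocks both paths. □

## 6 The main theorems

The first two theorems hold in arbitrary DAGs.

**Theorem 1.** *Let $G$ be a signed DAG and $s\in\{+1,-1\}$. The following are equivalent.*

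*(i) Every route between $A$ and $C$ that is active given $Z$ has sign $s$.*

*(ii) $s\rho_{AC|Z}\ge0$ in every Gaussian model on $G$.*

*(iii) $A$ and $C$ have sign $s$ given $Z$ in every log-concave model on $G$.*

*In particular, (iii) holds if all d-connecting walks between $A$ and $C$ that repeat no edge have sign $s$.*

*Proof.* Lemma 4.2, applied to $-s$, shows that (i) and (ii) are equivalent. Lemma 3.1 gives (iii) from (ii), and (F2) gives (ii) from (iii). The last statement follows from Lemma 4.1. □

**Theorem 2.** *Fix a DAG and its coefficients, and let $A,C,z$ be distinct vertices outside $Z$. Suppose that there are signs $s_1,s_2,s_3$ with*

$$s_1\rho_{AC|Z}\ge0,\qquad s_2\rho_{Az|Z}\ge0,\qquad s_3\rho_{Cz|Z}\ge0 \tag{6}$$

*for Gaussian errors of all variances. This is so if the active routes between the three pairs have signs $s_1,s_2,s_3$ respectively. Then the following hold for all log-concave errors.*

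*(a) If $s_1s_2s_3=-1$, then*

$$I(A;C\mid Z)\le I(A;C\mid Zz),\qquad |\kappa_Z|\le|\kappa_{Zz}|,\qquad \rho^2_{AC|Z}\le\rho^2_{AC|Zz}.$$

*(b) If $s_1s_2s_3=+1$, then $s_1\kappa_{Zz}\le s_1\kappa_Z$.*

*Proof.* The condition on routes implies (6) by Theorem 1. By Lemma 3.1, the three bivariate margins of $(A,C,z)$ given $Z=\zeta$ have signs $s_1,s_2,s_3$.

If the product is $-1$, apply Lemma 3.2 for each $\zeta$ and average. With the chain rule this gives

$$I(A;C\mid Z)+I(A;z\mid Z)\le I\big(A;(C,z)\mid Z\big)=I(A;z\mid Z)+I(A;C\mid Zz).$$

All terms are finite, so the first inequality in (a) follows.

By the law of total covariance,

$$\kappa_Z-\kappa_{Zz}=E\,\mathrm{Cov}\Big(E[g_1(A)\mid Zz],\ E[g_2(C)\mid Zz]\ \Big|\ Z\Big).$$

For fixed $Z=\zeta$, (F1) shows that $s_2E[g_1(A)\mid Zz]$ and $s_3E[g_2(C)\mid Zz]$ are non-decreasing functions of $z$. Two such functions have non-negative covariance, so $s_2s_3(\kappa_Z-\kappa_{Zz})\ge0$. This proves (b).

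In case (a) it gives $s_1\kappa_{Zz}\ge s_1\kappa_Z$, and $s_1\kappa_Z\ge0$ by (F2). Hence $|\kappa_Z|\le|\kappa_{Zz}|$. Finally take $g_1$ and $g_2$ to be the identity. Then

$$\rho^2_{AC|Z}=\frac{\kappa_Z^2}{E\,\mathrm{Var}(A\mid Z)\;E\,\mathrm{Var}(C\mid Z)},$$

and the denominator cannot increase when $z$ is added. □

In a singly connected DAG no knowledge of the edge signs is needed. Let $S^{\circ}$ be the set of $z\in S_{nc}$ with $x_z\notin\{A,C\}$.

**Theorem 3.** *Let $G$ be singly connected and let $S\preceq T$. In every log-concave model on $G$:*

*(a) $|\kappa_S|\le|\kappa_T|$;*

*(b) if $\{A,C\}$ is d-separated from $S^\circ\setminus T$ given $T$, in particular if $S^\circ\subseteq T$, then*

$$I(A;C\mid S)\le I(A;C\mid T).$$

*Proof.* In a tree the only walk between $u$ and $v$ that repeats no edge is ${}_u\pi_v$. By Theorem 1, the pair $u,v$ has sign $s(u,v)$ given every conditioning set. In particular $|\kappa_Z|=s(A,C)\,\kappa_Z$ for all $Z$. Theorem 2 and Lemma 5.1 now give two rules.

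- Adding a vertex of collider type does not decrease $|\kappa|$ or $I$.
- Adding a vertex of non-collider type does not increase $|\kappa|$.

By (5), all sets between $R$ and $S\cup T$ give the same conditional law of $(A,C)$. Both $S\cup T_c$ and $T\cup S_{nc}$ are such sets. Therefore

$$|\kappa_S|\le|\kappa_{S\cup T_c}|=|\kappa_{T\cup S_{nc}}|\le|\kappa_T|,$$

which is (a). The first two steps also give $I(A;C\mid S)\le I(A;C\mid T\cup S_{nc})$.

Suppose that $z$ is of non-collider type and $x_z=A$. Then $z$ and $C$ are independent given $A$ and any set $Z$ of other vertices, so

$$I(A;C\mid Z)=I\big((A,z);C\mid Z\big)\ge I(A;C\mid Zz).$$

The case $x_z=C$ is symmetric. Hence $I(A;C\mid T\cup S_{nc})\le I(A;C\mid T\cup S^\circ)$. Under the hypothesis of (b) the right side equals $I(A;C\mid T)$. □

By Lemma 5.2, part (a) covers the whole ordering of [3]. Part (b) covers their Lemmas 3.2 to 3.5, with information in place of squared correlation.

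The case left out of (b) is a vertex $z$ of non-collider type for which $x_z$ is interior to the path. If $z=x_z$ it simply blocks the path. Otherwise there are three configurations:

1. the path reads $\leftarrow x_z\to$ and the edge towards $z$ points out of $x_z$;
2. the path reads $\leftarrow x_z\to$ and the edge towards $z$ points into $x_z$;
3. the path reads $\to x_z\to$, in either direction, and the edge towards $z$ points out of $x_z$.

**Theorem 4.** *For each of these configurations there are a singly connected DAG on five vertices and a one-element set $Z$ such that $I(A;C\mid Zz)-I(A;C\mid Z)$ is positive in one log-concave model and negative in another.*

*Proof.* In Lemma 3.3 we have $I(A;C\mid D')=I(A;C\mid D,D')$. This settles configuration 1, with $Z=\{D\}$ and $z=D'$.

With the errors of that lemma, define

$$P=\epsilon_D,\qquad X'=P+\epsilon_{D'},\qquad A'=X'-\epsilon_A,\qquad C'=X'-\epsilon_C.$$

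Since $D=X'+\epsilon_X$, this is a log-concave model on the graph in which $X'$ has parent $P$ and children $A',C',D$. Moreover $D-A'=A$, $D-C'=C$ and $D-P=D'$. Hence

$$I(A';C'\mid D,P)-I(A';C'\mid D)=I(A;C\mid D,D')-I(A;C\mid D).$$

This settles configuration 2. By the chain rule the left side is symmetric in $A',C',P$. It therefore equals $I(P;A'\mid D,C')-I(P;A'\mid D)$, which settles configuration 3. □

A single collider with three parents gives an inequality for the differential entropy $h$.

**Corollary 1.** *If $X_0,X_1,X_2,X_3$ are independent real random variables with log-concave densities, then*

$$h(X_0)+\sum_{1\le i<j\le3}h(X_0+X_i+X_j)\ \le\ \sum_{i=1}^3h(X_0+X_i)+h(X_0+X_1+X_2+X_3).$$

*Proof.* Let $Y=X_0+X_1+X_2+X_3$ have parents $X_1,X_2,X_3$ and error $X_0$. Theorem 3(b) gives $I(X_1;X_2\mid Y)\le I(X_1;X_2\mid Y,X_3)$. For $N$ independent of $(X_1,X_2)$,

$$I(X_1;X_2\mid N+X_1+X_2)=h(N+X_1)+h(N+X_2)-h(N)-h(N+X_1+X_2).$$

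Apply this with $N=X_0+X_3$ on the left and $N=X_0$ on the right. □

This is the third order analogue of the submodularity of the entropy of sums [15]. When $X_1,X_2,X_3$ are Gaussian it follows from the sign of the third derivative of entropy along the heat flow [4].

## 7 Multiply connected DAGs

Walks cannot be replaced by paths in Theorem 1. Take

$$X=A+U+\epsilon_X,\qquad D=2X-U+\epsilon_D,\qquad C=X+\epsilon_C,$$

with $A$ and $U$ independent. The only path between $A$ and $C$ is $A\to X\to C$, and it is positive. Given $D$, however, $A\to X\leftarrow U\to D\leftarrow X\to C$ is an active route of negative sign. For Gaussian errors a direct calculation shows that $\rho_{AC|D}$ has the sign of $\mathrm{Var}(\epsilon_D)-\mathrm{Var}(U)$.

Theorem 2 applies to adjustment for a collider in the presence of confounding. Take

$$A\leftarrow L_1\to C,\qquad A\leftarrow L_2\to z\leftarrow L_3\to C,$$

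and let $Z$ be any set of further vertices, each a noisy measurement of one $L_j$. None of $A,C,z$ is an ancestor of $Z$. By Lemma 4.1, an active route between two of them must be the fork through their common parent. If an odd number of the six displayed edges are negative, then adjusting for $z$ cannot reduce the information between $A$ and $C$. This holds for all magnitudes of the coefficients and all log-concave errors.

The theorem also allows any number of undirected cycles. Suppose that all edges are positive, that $A,C,z$ are pairwise d-separated given $\emptyset$, and that a vertex $X$ d-separates them from $Z$. For Gaussian errors,

$$\mathrm{Cov}(A,C\mid Z)=-\frac{\mathrm{Cov}(A,X)\,\mathrm{Cov}(C,X)}{\mathrm{Var}(X)^2}\,\mathrm{Var}\big(E[X\mid Z]\big)\le0,$$

and similarly for the other two pairs. All three signs are negative, so Theorem 2(a) applies.

## 8 Discussion

The Gaussian ordering of [3] combines two phenomena. The increase of dependence near a collider follows from a negative product of three signs. It persists for log-concave errors under all three of our measures. The decrease near a non-collider persists for covariances but not for information.

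Theorem 1 is an exact criterion, whereas Theorems 2 and 3 give sufficient conditions. Theorem 4 shows that no rule for information based only on the configuration at $x_z$ can cover the remaining cases. We have not characterised all pairs of conditioning sets that are comparable in a given graph. Nor have we determined the complexity of checking Theorem 1(i) in general DAGs. Lemma 3.2 assumes neither linearity nor log-concavity, so it can also be applied in discrete networks whenever the three signs are known.

## 9 Appendix

**Proof of Lemma 3.1.** The proof combines Ginibre's duplication of variables [8] with the device in Royen's proof of the Gaussian correlation inequality [20]. That device recognises a determinant to the power $-3/2$ as the Laplace transform of a positive measure. The rotation through an extra dimension in Step 2 is in the spirit of [1].

Write $B=(M,N)$, where $M$ holds the columns for $(A,C,Z)$ and $N$ holds the remaining $d$ columns. The density of $(A,C,Z)$ is

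$$p(y)=\int_{\mathbb R^d}\prod_{i=1}^nf_i\big((My+Nx)_i\big)\,dx. \tag{7}$$

If $d=0$, integrals over $\mathbb R^d$ are evaluations and empty determinants equal $1$.

*Step 1: the Gaussian hypothesis.* Let $K=K(\lambda)$ be the precision matrix of $(A,C,Z)$ for Gaussian errors with variances $1/\lambda_i$. Put $\Lambda=\mathrm{diag}(\lambda)$ and $\Delta=\det(N^T\Lambda N)>0$. The matrix $K$ is a Schur complement of $B^T\Lambda B$, so

$$h^TKh=\min_x\sum_i\lambda_i(Mh+Nx)_i^2=\Delta^{-1}\det\big((N,Mh)^T\Lambda\,(N,Mh)\big).$$

For a set $J$ of $d+1$ rows, let $\gamma_J(h)$ be the corresponding minor of $(N,Mh)$. It is linear in $h$. The Cauchy–Binet formula and polarisation give

$$\Delta\;u^TKv=\sum_{|J|=d+1}\lambda^J\,\gamma_J(u)\gamma_J(v). \tag{8}$$

Fix $\alpha,\beta>0$ and take $u=\alpha e_A$, $v=-s\beta e_C$. Since $K_{AC}$ and $\rho_{AC|Z}$ have opposite signs, the hypothesis says that (8) is non-negative for all positive $\lambda$. Letting $\lambda$ tend to the indicator vector of $J$ yields

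$$\gamma_J(u)\gamma_J(v)\ge0\qquad\text{for every }J. \tag{9}$$

*Step 2: an identity.* For functions $F_1,\dots,F_n$ on $[0,\infty)$ put

$$\Phi(h)=\int_{\mathbb R^d}\prod_iF_i\big((Mh+Nx)_i^2\big)\,dx.$$

For $t\in[-1,1]$ let $H_t$ be the matrix with the three columns $u+tv$, $\sqrt{1-t^2}\,v$ and $0$. For $X\in\mathbb R^{d\times3}$ let $Q_i$ be the squared length of row $i$ of $MH_t+NX$. Put

$$\Psi_J(t)=\pi^{-d}\int_{\mathbb R^{d\times3}}\ \prod_{i\in J}\big(-F_i'(Q_i)\big)\prod_{i\notin J}F_i(Q_i)\,dX.$$

We claim that if the $F_i$ are continuously differentiable with compact support in $[0,\infty)$, then

$$\Phi(u-v)-\Phi(u+v)=2\sum_{|J|=d+1}\gamma_J(u)\gamma_J(v)\int_{-1}^1\Psi_J(t)\,dt. \tag{10}$$

First take $F_i(r)=e^{-\lambda_ir}$ with $\lambda_i>0$, and let

$$q(t)=\mathrm{tr}(H_t^TKH_t)=u^TKu+v^TKv+2t\,u^TKv.$$

Gaussian integration, one column at a time, gives

$$\Phi(h)=\pi^{d/2}\Delta^{-1/2}e^{-h^TKh},\qquad \Psi_J(t)=\pi^{d/2}\lambda^J\Delta^{-3/2}e^{-q(t)}. \tag{11}$$

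By (8) the right side of (10) is then

$$\pi^{d/2}\Delta^{-1/2}\int_{-1}^1q'(t)\,e^{-q(t)}\,dt=\pi^{d/2}\Delta^{-1/2}\big(e^{-q(-1)}-e^{-q(1)}\big),$$

which equals the left side.

Both sides of (10) are linear in each $F_i$, so the identity holds when each $F_i$ is a linear combination of the functions $e^{-kr}$, $k\ge1$. Define

$$\|F\|=\sup_{r\ge0}e^r\big(|F(r)|+|F'(r)|\big).$$

By (11) with all $\lambda_i=1$, both sides of (10) are bounded by a constant times $\prod_i\|F_i\|$. They are therefore continuous for this norm.

A continuously differentiable $F$ with compact support can be written as $F(r)=e^{-r}\phi(e^{-r})$ with $\phi\in C^1[0,1]$. Approximating $\phi$ by polynomials in $C^1[0,1]$ approximates $F$ in $\|\cdot\|$ by combinations of the $e^{-kr}$. This proves (10).

*Step 3: an inequality.* If the $F_i$ are also non-negative and non-increasing, then $\Psi_J\ge0$. By (9) and (10),

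$$\Phi(u-v)\ge\Phi(u+v). \tag{12}$$

This extends to all bounded, non-negative, non-increasing, right-continuous $F_i$. To see this, let $\chi$ be a smooth probability density with compact support in $(0,1)$. The functions

$$r\mapsto\int_0^1\big(F_i\,1_{[0,k)}\big)(r+\theta/k)\,\chi(\theta)\,d\theta$$

are smooth, non-increasing and compactly supported, and they increase to $F_i$ as $k\to\infty$. Monotone convergence gives (12).

*Step 4: duplication.* Use (7) to write $p(y+h)\,p(y-h)$ as an integral over $(x',x'')$, and substitute $x'=\xi+x$, $x''=\xi-x$. This gives

$$p(y+h)\,p(y-h)=2^d\int_{\mathbb R^d}\Phi_\xi(h)\,d\xi,$$

where $\Phi_\xi$ is the function $\Phi$ formed from

$$F_i(r)=f_i(\mu_i+\sqrt r)\,f_i(\mu_i-\sqrt r),\qquad\mu=My+N\xi.$$

The function $t\mapsto f_i(\mu_i+t)f_i(\mu_i-t)$ is even and log-concave, so $F_i$ is non-increasing. It is bounded, and it is right-continuous by our choice of $f_i$. Thus (12) holds for every $\xi$. Integrating over $\xi$ gives

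$$p(y+u-v)\,p(y-u+v)\ge p(y+u+v)\,p(y-u-v).$$

Since $y$ and $\alpha,\beta>0$ are arbitrary, this is (2) for every value of $Z$. □

**Proof of Lemma 3.2.** Suppose first that the variables take finitely many values, and discard values of probability zero. Let $p$ be the joint mass function, with margins $p_1,p_{12}$ and so on. Put

$$q(i,j,k)=\frac{p_{12}(i,j)\,p_{23}(j,k)\,p_{31}(k,i)}{p_1(i)\,p_2(j)\,p_3(k)}.$$

This is Kirkwood's superposition approximation to $p$ (see [16]). It is positive wherever $p$ is. Since $\log x\ge1-1/x$,

$$I(U_1;U_2\mid U_3)-I(U_1;U_2)=\sum p\log\frac pq\ \ge\ 1-\sum q.$$

It remains to show that $\sum q\le1$.

Let $P_{ab}$ be the transition matrix that gives the law of $U_b$ given $U_a$. Then $\sum q$ is the trace of the stochastic matrix $P=P_{12}P_{23}P_{31}$. By (F1), each factor maps monotone functions to monotone functions, and it reverses the direction if its sign is $-1$. The number of reversals is odd, so $P$ maps non-increasing functions to non-decreasing ones.

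Label the values of $U_1$ as $1,\dots,m$ in increasing order, and let $\Gamma(i,j)=\sum_{l\le j}P(i,l)$. The indicator of $\{l\le j\}$ is non-increasing in $l$, so $\Gamma(i,j)$ is non-decreasing in $i$. Therefore

$$\begin{aligned}\mathrm{tr}\,P&=\Gamma(1,1)+\sum_{i=2}^m\big[\Gamma(i,i)-\Gamma(i,i-1)\big]\\&\le\Gamma(1,1)+\sum_{i=2}^m\big[\Gamma(i,i)-\Gamma(i-1,i-1)\big]=\Gamma(m,m)=1.\end{aligned}$$

With the chain rule this proves the lemma for finitely many values.

If there is a density, group the values of each variable into finitely many intervals. Integrating (2) over two ordered intervals in each coordinate shows that the grouped margins keep their signs. The inequality therefore holds for the grouped variables. Now refine the partitions so that they generate the Borel sets. Each of the three mutual informations converges to its value for the original variables [10], and the inequality passes to the limit. □

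**Proof of Lemma 3.3.** Let $\psi(t)=I(X;\sqrt t\,X+N)$, where $N$ is standard normal and independent of $X$. By sufficiency, several observations of $X$ with independent Gaussian errors of precisions $t_1,\dots,t_k$ together carry information $\psi(t_1+\dots+t_k)$ about $X$.

Give $\epsilon_A,\epsilon_C,\epsilon_{D'}$ variance $1/t$. Choose the variance of $\epsilon_D$ so that $D-X$ has variance $1/r$, where $0<r<t$. Since $A$, $C$ and $D$ are independent given $X$,

$$I(A;C\mid D)=I(A;X\mid D)-I(A;X\mid C,D)=\varphi(r),$$

where $\varphi(r)=2\psi(r+t)-\psi(r)-\psi(r+2t)$. In the same way $I(A;C\mid D')=\varphi(t)$.

Suppose that $X$ has variance $1$, third central moment $\mu_3$ and all moments finite. Guo, Wu, Shamai and Verdú [12, equations (8) and (61)] show that, as $t\downarrow0$,

$$2\psi'(t)=1-t+(2-\mu_3^2)\,t^2/2+O(t^3).$$

For the exponential law $\mu_3=2$, so $\psi(t)=t/2-t^2/4-t^3/6+O(t^4)$. Hence

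$$\varphi(t)-\varphi(0)=-\big[\psi(3t)-3\psi(2t)+3\psi(t)-\psi(0)\big]=t^3+O(t^4).$$

Fix $t$ small enough for this to be positive. By continuity, $\varphi(t)>\varphi(r)$ for small $r>0$.

For Gaussian $X$ we have $\psi(t)=\frac12\log(1+t)$. Then $\varphi(r)=-\frac12\log\big(1-t^2/(1+r+t)^2\big)$, which is strictly decreasing in $r$. □

**Proof of Lemma 3.4.** Let $A$ be uniform on $\{0,1\}$ and $C$ uniform on $\{0,2\}$. Let $\epsilon_{D'}$ and $\epsilon_D$ be centred Gaussian with variances $\delta$ and $1-\delta$. The law of $(A,C,D)$ does not depend on $\delta$. The conditional odds ratio of $A$ and $C$ given $D$ is $e^{-2}$, so $I(A;C\mid D)$ is a positive constant. The sum $A+C$ determines $A$, so the conditional entropy of $A$ given $D'$ tends to zero with $\delta$. This entropy bounds $I(A;C\mid D')$ from above. □
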